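\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fS}{\mathfrak{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp obstruction to the Gaussian free field limit\\ of unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear statistic of a Haar unitary matrix satisfies the central limit theorem whenever its limiting variance is finite. We show that this fails for stationary unitary Brownian motion. There is an explicit continuous function whose time-integrated linear statistic has two different Gaussian limits along subsequences. There are also Hilbert spaces which contain the limiting Gaussian free field, but in which the logarithm of the characteristic polynomial is not tight. We prove that the only obstruction is a resonance at the spatial frequency equal to the dimension. This gives necessary and sufficient conditions for convergence, for every real test function of finite limiting variance and for every separable Hilbert space of distributions containing the limit. It also gives a corrected strong Szeg\H{o} theorem for real square-integrable potentials of zero spatial mean. Finally, we show that the resonance carries an independent white noise, and that the largest trace of a power, integrated over a fixed interval $[0,T]$, is asymptotic in probability to $\frac{\sqrt T}{2}\log n$.
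\end{abstract}

\section{Introduction}

For a Haar distributed matrix $U\in U(n)$, the Gaussian limit of the traces of powers holds wherever it makes sense. The reason is that $\E|\Tr U^k|^2=\min(k,n)$ never exceeds its limit $k$. Diaconis and Evans \cite{DE} deduced from this a central limit theorem for every test function of finite limiting variance, and the strong Szeg\H{o} theorem holds on the same class \cite{Johansson}. The same inequality gives the tightness in the theorem of Hughes, Keating and O'Connell \cite{HKO} on the logarithm $\log p_n$ of the characteristic polynomial. In this paper we show that the corresponding principle is false for unitary Brownian motion, and we find what replaces it.

The Gaussian free field limit of the dynamics is due to Spohn \cite{Spohn}. Bourgade and Falconet \cite{BF} proved multi-time Szeg\H{o} and Fisher--Hartwig asymptotics, for test functions which are smooth on a mesoscopic scale apart from finitely many logarithmic singularities. For other non-colliding processes see \cite{Duits,Keles}. Forkel and Sauzedde \cite{FS} proved that $\log p_n$ converges in a family of mixed Sobolev spaces. They expected their exponents to be optimal because the limit should leave the space at the endpoints, and optimality is proved in \cite[Chapter 5]{Forkel}. They also pointed out that space and time can be exchanged for the limit, but not for finite $n$. This raises the question whether their theorem extends to every space in which the limit lives.

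We prove that it does not, and we determine exactly how far it extends. Averaging in time makes the traces $\Tr U_n^k$ with $k$ close to $n$ fluctuate more than the free field predicts, by a factor of order $\log n$ in the variance. This logarithm is the classical Peierls divergence of a one-dimensional Fermi gas \cite{Peierls}. Frank, Lewin, Lieb and Seiringer \cite{FLLS} showed that it prevents the natural Lieb--Thirring inequality at positive density from holding in dimension one, and they proved a corrected inequality. Our main point is that the divergence affects nothing but the variance: all higher cumulants are bounded in terms of the $L^2$ norm of the test function, uniformly in $n$. We obtain this from an argument of Cwikel \cite{Cwikel}. A divergent second cumulant accompanied by bounded higher ones also appears in the work of Bauerschmidt and Webb on the sine-Gordon model \cite{BW}, and in that of Bradinoff and Duits \cite{BD} on fixed-time statistics of infinite limiting variance.

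In the last section we study the resonant traces themselves, and identify their scaling limit and the size of their maximum.

\subsection{Context}

Let $(U_n(t))_{t\in\R}$ be a stationary unitary Brownian motion, normalised as in Section \ref{sec:UBM}, with eigenangles $\theta_1(t),\dots,\theta_n(t)$. With $p_n(t,\theta)=\det(I-e^{-i\theta}U_n(t))$ and the principal branch for each factor,
\[
\log p_n(t,\theta)=-\sum_{k\ge1}\frac{\Tr U_n^k(t)}{k}e^{-ik\theta}.
\]
We say that a stationary process $\zeta$ has spectral density $a$ if $\E\,\zeta(t)\overline{\zeta(0)}=\int e^{i\omega t}a(\omega)\frac{\dd\omega}{2\pi}$. Complex Gaussian processes are always centered and circularly symmetric. Let $\xi_k$, $k\geq1$, be independent complex Ornstein--Uhlenbeck processes with covariances $ke^{-k|t|}$. Their spectral densities, and the limiting field, are
\begin{equation}\label{eq:X}
\rho(\omega,k)=\frac{2k^2}{k^2+\omega^2},\qquad X(t,\theta)=-\sum_{k\ge1}\frac{\xi_k(t)}{k}e^{-ik\theta}.
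\end{equation}
The real and imaginary parts of $X$ are Gaussian free fields on the cylinder.

\begin{theorem}[Spohn \cite{Spohn}]\label{thm:Spohn}
For each fixed $L$, the processes $(\Tr U_n^k)_{1\le k\le L}$ converge in distribution to $(\xi_k)_{1\le k\le L}$, for the topology of locally uniform convergence.
\end{theorem}

\begin{theorem}[Forkel, Sauzedde \cite{FS}]\label{thm:FS}
For $T>0$, $0<s<\frac12$ and $\epsilon>s$, the fields $\log p_n$ converge in distribution to $X$ in $H^s([0,T])\otimes H_0^{-\epsilon}(S^1)$.
\end{theorem}

We first describe the largest natural class of test functions. Let $\cD$ be the space of real functions $f=\sum_{k\neq0}f_k(t)e^{ik\theta}$, where the sum is finite and $f_k\in C_c^\infty(\R)$. Write $\hat f_k(\omega)=\int f_k(t)e^{-i\omega t}\dd t$, and set
\begin{equation}\label{eq:S}
S_n(f)=\int_\R\sum_{j=1}^nf(t,\theta_j(t))\dd t,\qquad
\sigma^2(f)=\sum_{k\ne0}\int|\hat f_k(\omega)|^2\rho(\omega,k)\frac{\dd\omega}{2\pi}.
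\end{equation}
Thus $S_n(f)$ is the pairing of $\log|p_n|$ with $-2|\partial_\theta|f$ for the measure $\dd t\dd\theta/2\pi$, and $\sigma^2(f)$ is the variance of the same pairing for $\Re X$. Let $\cE$ be the completion of $\cD$ for the norm $\sigma$. It contains the space $L_0^2$ of real functions in $L^2(\dd t\dd\theta/2\pi)$ with $f_0=0$. By Lemma \ref{lem:spec} below, for each $n$ the map $S_n$ extends continuously from $\cE$ to $L^2(\Pp)$.

Next we describe the spaces. A \emph{field} on an open interval $I\subset\R$ is a formal series $F=\sum_{k\ne0}F_k(t)e^{ik\theta}$ whose coefficients are distributions on $I$. A separable Hilbert space of fields is \emph{admissible} if $F\mapsto\int F_k\psi$ is continuous on it for all $k$ and all $\psi\in C_c^\infty(I)$.

The obstruction is expressed by
\begin{equation}\label{eq:R}
\ell_n(\omega,k)=\log_+\frac{n}{2\big(1+\big||k|-n\big|+|\omega|\big)},\qquad
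R_n(f)=\sum_{k\ne0}\int|\hat f_k(\omega)|^2\ell_n(\omega,k)\frac{\dd\omega}{2\pi},
\end{equation}
where $\log_+=\max(\log,0)$. Let $Y_n$ be the smooth Gaussian field defined like $X$ in \eqref{eq:X}, but with spectral densities $\ell_n(\cdot,k)$ in place of $\rho(\cdot,k)$.

\begin{theorem}[Main Result]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] For every nonzero $f\in\cE$,
\[
\frac{S_n(f)}{\sqrt{\sigma^2(f)+R_n(f)}}\overset{(d)}{\longrightarrow}\mathcal N(0,1).
\]
Moreover $\sum_nR_n(f)/n<\infty$, and $S_n(f)$ converges in distribution if and only if $R_n(f)\to0$.
\item[(ii)] For every $f\in L^2_0$, locally uniformly in $z\in\mathbb C$,
\[
\E\,e^{zS_n(f)}=(1+o(1))\exp\Big(\frac{z^2}2\big(\sigma^2(f)+R_n(f)\big)\Big).
\]
\item[(iii)] Let $\cH$ be an admissible space which contains $X$ almost surely. Then it contains $\log p_n$ and $Y_n$ almost surely, and $\log p_n$ converges in distribution to $X$ in $\cH$ if and only if $\E\|Y_n\|_\cH^2\to0$. The norms $\|\log p_n\|_\cH$ are bounded in probability if and only if $\sup_n\E\|Y_n\|^2_\cH<\infty$.
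\end{enumerate}
\end{theorem}

The correction $R_n$ cannot be dropped, even for simple observables. Fix $T>0$ for the rest of the paper. For a real $g\in L^2(S^1)$ with mean zero, let
\[
J_n(g)=\int_0^T\sum_{j=1}^ng(\theta_j(t))\dd t,\qquad
\sigma_T^2(g)=2\sum_{k\ne0}|g_k|^2\Big(T-\frac{1-e^{-|k|T}}{|k|}\Big).
\]
Here $\sigma_T^2(g)=\sigma^2(1_{[0,T]}\otimes g)$ is the variance predicted by the free field. It is finite for every such $g$.

\begin{corollary}\label{cor:examples}\leavevmode
\begin{enumerate}
\item[(a)] If $g$ has modulus of continuity $o\big((\log\frac1\delta)^{-1/2}\big)$, then $J_n(g)$ converges in distribution to $\mathcal N(0,\sigma_T^2(g))$.
\item[(b)] The function
\[
g(\theta)=\sum_{j\ge1}2^{-j}\cos(n_j\theta),\qquad n_j=2^{4^j},
\]
has modulus of continuity $O\big((\log\frac1\delta)^{-1/2}\big)$, and
\[
J_{2n_j}(g)\overset{(d)}{\longrightarrow}\mathcal N\big(0,\sigma_T^2(g)\big),\qquad
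J_{n_j}(g)\overset{(d)}{\longrightarrow}\mathcal N\big(0,\sigma_T^2(g)+\tfrac T2\log2\big).
\]
\item[(c)] There is an open set $G\subset S^1$ whose centered occupation time $J_n(1_G-|G|/2\pi)$ is not tight.
\end{enumerate}
\end{corollary}

We now return to tensor products. For $s\in\R$, let $H^s([0,T])$ be the space of restrictions to $(0,T)$ of elements of $H^s(\R)$, with the quotient norm. For $0<s<1$ this norm is equivalent to the one in \cite{FS}. For positive weights $(w_k)_{k\ge1}$, let $H_w$ have the squared norm $\sum_{k\ne0}w_{|k|}|g_k|^2$, and put
\[
b_k=w_k\int_\R\frac{(1+|\omega|)^{2s}}{k^2+\omega^2}\dd\omega .
\]

\begin{corollary}\label{cor:tensor}
The field $X$ belongs almost surely to $H^s([0,T])\otimes H_w$ if and only if $\sum_kb_k<\infty$. Assume that this holds.
\begin{enumerate}
\item[(a)] If $s>-\frac12$, then $\log p_n$ converges in distribution to $X$ in this space.
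\item[(b)] If $s\le-\frac12$, it does so if and only if $\sum_kb_k\ell_n(0,k)\to0$. For each such $s$, there are weights with $\sum_kb_k<\infty$ for which the norms of $\log p_n$ are not bounded in probability.
\end{enumerate}
In particular, for $s,a\in\R$, convergence holds in $H^s([0,T])\otimes H^a_0(S^1)$ if and only if $s<\frac12$, $a<\frac12$ and $s+a<0$.
\end{corollary}

\begin{remark}
The exchange of space and time discussed in \cite{FS} is therefore valid on the scale of power weights, which is too coarse to see the resonance. By Theorem \ref{thm:main}(i), the dimensions $n$ in which a given $R_n(f)$ exceeds a given positive level satisfy $\sum1/n<\infty$. Counterexamples are thus necessarily confined to sparse sets of dimensions.
\end{remark}

Our last two results hold along the full sequence of dimensions. Let $W$ be a complex white noise for $\dd t\dd\theta/2\pi$, so that $\E|\langle W,\psi\rangle|^2=\|\psi\|_2^2$, independent of $X$. We write $H^{-1}(S^1)$ for the Sobolev space which includes the constant mode.

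\begin{theorem}\label{thm:noise}
Let $W_n(t,\theta)=n(\log n)^{-1/2}e^{in\theta}\log p_n(t,\theta)$. Then $(\log p_n,W_n)$ converges in distribution to $(X,W)$, with the first component in any space of Theorem \ref{thm:FS} and the second in $H^{-1}([0,T])\otimes H^{-1}(S^1)$.
\end{theorem}

This is analogous to the degeneration of imaginary multiplicative chaos into white noise at its critical parameter \cite{JSW}, although we do not use that result.

\begin{theorem}\label{thm:max}
For fixed $T>0$, in probability,
\[
\frac1{\log n}\sup_{k\ge1}\Big|\int_0^T\Tr U_n^k(t)\dd t\Big|\longrightarrow\frac{\sqrt T}2 .
\]
The same holds with the supremum restricted to $k\le2n$.
\end{theorem}

\begin{remark}
Outside the Hilbert setting, regular weights are enough for a counterexample. Consider the seminorm $\sup_{k\ge1}k\,(\log(k+1))^{-\gamma}\,|\int_0^TF_{-k}\dd t|$ with $\frac12\le\gamma<1$. It is almost surely finite for $F=X$, because the Gaussian variables $\int_0^T\xi_k\dd t$ have variance at most $2T$. For $F=\log p_n$ it tends to infinity in probability, by Theorem \ref{thm:max}.
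\end{remark}

\section{Mathematical Preliminaries}

The letters $c,C$ denote positive constants. They may depend on fixed parameters such as $T$ and $s$, but not on $n$, on the frequencies, or on the test functions.

\subsection{Unitary Brownian motion}\label{sec:UBM}

We use the normalisation of \cite{BF,FS}: the generator of $U_n$ is the Laplacian of $U(n)$ for the scalar product $n\Tr(AB^*)$, and each $U_n(t)$ is Haar distributed. Let $\mathbb M=\mathbb Z+\frac{n-1}2$, and let $M_0=\{m\in\mathbb M:|m|<n/2\}$, a set of $n$ elements. Define
\[
E_m=\frac{m^2-n^2/4}{n},\qquad K_m(t)=e^{tE_m}\big(1_{m\in M_0}-1_{t<0}\big).
\]
Since $|m|-n/2\in\mathbb Z+\frac12$, we have
\begin{equation}\label{eq:Em}
|E_m|\ge\tfrac12\big||m|-\tfrac n2\big|\ge\tfrac14,\qquad \hat K_m(\omega)=\frac1{i\omega-E_m}.
\end{equation}
The functions $e^{im\theta}$, $m\in\mathbb M$, identify $L^2(\R\times[0,2\pi),\dd t\dd\theta/2\pi)$ with $L^2(\R)\otimes\ell^2(\mathbb M)$. Let $K$ be the operator which convolves the $m$-th component with $K_m$. We identify a function with the operator of multiplication by it.

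The next lemma is a form of the multi-time determinantal structure of the eigenvalues \cite[Section 3.1]{BF}. We include the standard free fermion derivation, to fix the conventions.

\begin{lemma}\label{lem:cumulants}
For distinct times $t_1,\dots,t_r$ and nonzero integers $k_1,\dots,k_r$,
\begin{equation}\label{eq:moments}
\E\prod_{i=1}^r\Tr U_n^{k_i}(t_i)=\sum_{m_1,\dots,m_r\in\mathbb M}\det\big[1_{m_i=m_j+k_j}K_{m_i}(t_i-t_j)\big]_{i,j\le r}.
\end{equation}
For $f\in\cD$, the variable $S_n(f)$ is centered, and its cumulant of order $r\ge2$ is $(-1)^{r-1}(r-1)!\Tr(Kf)^r$.
\end{lemma}

\begin{proof}
For $M\subset\mathbb M$ with $n$ elements, let $\Psi_M=(n!)^{-1/2}\det(e^{im\theta_j})_{m\in M,\,j\le n}$. By Weyl's formulas, the eigenangles have density $|\Psi_{M_0}|^2$, and the ratios $\Psi_M/\Psi_{M_0}$ are the irreducible characters. Their Laplace eigenvalues are $\sum_{M_0}E_m-\sum_ME_m$.

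Let $a_m^*,a_m$ be the fermionic creation and annihilation operators of the mode $e^{im\theta}$. Multiplication by $\Tr U^k$ acts on the span of the $\Psi_M$ as $\sum_ma^*_{m+k}a_m$. For $t_1<\dots<t_r$, and with $l_i=m_i+k_i$, the Markov property therefore expresses the left side of \eqref{eq:moments} as
\[
\sum_{m_1,\dots,m_r}\prod_ie^{t_i(E_{m_i}-E_{l_i})}\,
\big\langle\Psi_{M_0},a^*_{l_1}a_{m_1}\cdots a^*_{l_r}a_{m_r}\Psi_{M_0}\big\rangle .
\]
By the fermionic Wick formula, the scalar product equals $\det[1_{m_i=l_j}(1_{m_i\in M_0}-1_{i<j})]$. Absorbing the exponentials into the rows and columns gives \eqref{eq:moments}. Both sides are invariant under relabelling, so the order of the times does not matter.

Expand the determinant over permutations. Fixed points contribute zero. Along any other cycle some time difference is positive, which forces one $m_i$ to lie in $M_0$, and this $m_i$ determines the other indices of the cycle. Hence all sums are finite and factorise over cycles. The joint cumulant is then the contribution of the $(r-1)!$ permutations with a single cycle.

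The operator $Kf$ has kernel $K_m(t-t')f_{m-m'}(t')$. It is Hilbert--Schmidt because $\sum_m|E_m|^{-1}<\infty$. After integration against $\prod_if_{k_i}(t_i)$ and summation over the $k_i$, each single cycle contributes $(-1)^{r-1}\Tr(Kf)^r$.
\end{proof}

\subsection{Spectral densities}

Take $r=2$ in \eqref{eq:moments}. It shows that different powers are uncorrelated, and that for $k\ge1$
\[
\E\,\Tr U_n^k(t)\overline{\Tr U_n^k(0)}=\sum_{j=0}^{\min(k,n)-1}e^{-\lambda_j|t|},\qquad
\lambda_j=\frac kn(d+2j),\qquad d=1+|n-k|.
\]
This is the covariance formula of \cite{BF} on which \cite{FS} relies. The spectral density is
\[
\rho_n(\omega,\pm k)=\sum_j\frac{2\lambda_j}{\lambda_j^2+\omega^2}.
\]
We also record that
\begin{equation}\label{eq:support}
\ell_n(\omega,k)>0\quad\Longrightarrow\quad|\omega|<\tfrac n2<|k|<\tfrac{3n}2\quad\Longrightarrow\quad\rho(\omega,k)\ge1 .
\end{equation}

\begin{lemma}\label{lem:spec}
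We have $|\rho_n-\ell_n|\le C\rho$ everywhere, and $\rho_n(\omega,k)\le8n^2/k^2$ for $|k|\ge2n$. The map $S_n$ extends continuously to $\cE$, and for $f\in\cE$ its variance $\sigma_n^2(f)$ satisfies
\begin{equation}\label{eq:variance}
|\sigma_n^2(f)-R_n(f)|\le C\sigma^2(f),\qquad\sigma_n^2(f)-R_n(f)\longrightarrow\sigma^2(f).
\end{equation}
\end{lemma}

\begin{proof}
Let $k\ge1$ and $\Delta=d+|\omega|$. Since $\sum_j\lambda_j=k^2$, we have $\rho_n\le2k^2/(\lambda_0^2+\omega^2)$. This gives the bound for $k\ge2n$.

Suppose that $\Delta\ge n/2$, so that $\ell_n=0$. If $d\ge n/4$, then $\lambda_0\ge k/4$. Otherwise $|\omega|>n/4>k/5$. In both cases $\rho_n\le26\rho$.

Suppose that $\Delta<n/2$. Then $|\omega|<n/2<k<3n/2$ and $\rho\ge1$. Put $y=n\omega/k$ and $\phi(x)=x/(x^2+y^2)$. On $[1,\infty)$ this function is unimodal with values in $[0,1]$, so its total variation is at most $2$. Hence
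\[
\frac kn\rho_n=\sum_j2\phi(d+2j)=\int_d^{n+k+1}\phi+O(1)
=\frac12\log\frac{(n+k+1)^2+y^2}{d^2+y^2}+O(1)=\log\frac n\Delta+O(1).
\]
Since $|n/k-1|\le2\Delta/n$ and $x\log(1/x)$ is bounded on $(0,1)$, we get $\rho_n=\ell_n+O(1)$. This proves $|\rho_n-\ell_n|\le C\rho$.

For $f\in\cD$ we have $\sigma_n^2(f)=\sum_k\int|\hat f_k|^2\rho_n\frac{\dd\omega}{2\pi}$. By \eqref{eq:support}, $\ell_n\le\rho\log n$, so $S_n$ and this formula extend to $\cE$. For fixed $k$, each $\lambda_j$ tends to $k$ and $\ell_n$ eventually vanishes. Thus $\rho_n-\ell_n\to\rho$ pointwise, and \eqref{eq:variance} follows by dominated convergence.
\end{proof}

If $f\in L_0^2$ has bounded support in time, then $S_n(f)$ is still given by the integral in \eqref{eq:S}. Indeed, the $L^1(\Pp)$ norm of that integral is at most $n\|f\|_1$, and $f$ can be approximated in $L^2$ by elements of $\cD$ with a common bounded support.

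\subsection{Admissible spaces}

\begin{lemma}\label{lem:coordinates}
Let $\cH$ be admissible, with $X\in\cH$ almost surely. Then $\log p_n$ and $Y_n$ belong to $\cH$ almost surely. As a real Hilbert space, $\cH$ has an orthonormal basis in which the coordinates of $\log p_n$ are $S_n(f^i)$, where the $f^i\in\cD$ do not depend on $n$ and
\[
\E\|X\|^2_\cH=\sum_i\sigma^2(f^i)<\infty,\qquad\E\|Y_n\|_\cH^2=\sum_iR_n(f^i).
\]
\end{lemma}

\begin{proof}
For a finite sum $\varphi=\sum_{k\neq0}\varphi_k(t)e^{ik\theta}$ with complex $\varphi_k\in C_c^\infty(I)$, set
\[
L_\varphi(F)=\Re\sum_k\int F_{-k}\varphi_k,\qquad f_\varphi=-\Re\sum_{k\ge1}k^{-1}\varphi_ke^{ik\theta}\in\cD .
\]
Then $L_\varphi(\log p_n)=S_n(f_\varphi)$, while $L_\varphi(X)$ and $L_\varphi(Y_n)$ have variances $\sigma^2(f_\varphi)$ and $R_n(f_\varphi)$.

Choose a countable family $\Phi$ such that the $L_\varphi$, $\varphi\in\Phi$, separate all fields. They span a dense subspace of the real dual of $\cH$. The Gram--Schmidt procedure gives an orthonormal basis $(L_{\varphi^i})$ of this dual, and we put $f^i=f_{\varphi^i}$. By Fernique's theorem, $\sum_i\sigma^2(f^i)=\E\|X\|_\cH^2<\infty$.

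Let $F$ be $\log p_n$ or $Y_n$. As $\rho_n,\ell_n\le(C+\log n)\rho$, the sequence $(L_{\varphi^i}(F))_i$ is almost surely square summable. It is therefore the coordinate sequence of some $F'\in\cH$. For each $\varphi\in\Phi$ there is a finite combination $\tilde\varphi=\varphi-\sum_ic_i\varphi^i$ such that $L_{\tilde\varphi}$ vanishes on $\cH$. Then $L_{\tilde\varphi}(X)=0$ almost surely, so $f_{\tilde\varphi}=0$ and $L_{\tilde\varphi}(F)=0$. It follows that $L_\varphi(F)=L_\varphi(F')$ for all $\varphi\in\Phi$, that is, $F=F'$.
\end{proof}

In the same way, the norm of $H^s([0,T])$ can be written $\|u\|^2=\sum_i|\int u\psi_i|^2$, with $\psi_i\in C_c^\infty(0,T)$. So if $\zeta$ is stationary, with spectral density $a$ and paths in this space, then
\begin{equation}\label{eq:q}
\E\|\zeta\|^2_{H^s([0,T])}=\int q_s(\omega)a(\omega)\frac{\dd\omega}{2\pi},\qquad
q_s(\omega)=\sum_i|\hat\psi_i(-\omega)|^2=\|e^{i\omega t}\|^2_{H^s([0,T])}\asymp(1+|\omega|)^{2s}.
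\end{equation}
For the upper bound on $q_s$, extend $e^{i\omega t}$ using a smooth cutoff. For the lower bound, pair it with $\psi(t)e^{-i\omega t}$, where $\psi\in C_c^\infty(0,T)$ has integral one.

\subsection{Regularised determinants}

We write $\|\cdot\|_{\fS_p}$ for the Schatten norms and $\|\cdot\|_{\rm op}$ for the operator norm. We use the following facts from \cite[Chapter 9]{Simon}. For $A\in\fS_3$, the function $z\mapsto\det_3(1+zA)$ is entire. For small $z$,
\begin{equation}\label{eq:series}
{\det}_3(1+zA)=\exp\sum_{r\ge3}\frac{(-1)^{r-1}}rz^r\Tr A^r .
\end{equation}
For $A,A'\in\fS_3$,
\begin{equation}\label{eq:Lip}
|{\det}_3(1+A)-{\det}_3(1+A')|\le\|A-A'\|_{\fS_3}\exp\big(C(1+\|A\|_{\fS_3}+\|A'\|_{\fS_3})^3\big).
\end{equation}

\section{Proof of the main result Theorem \ref{thm:main}}

At a fixed time one approximates a rough test function by a smooth one and bounds the variance of the difference. By Lemma \ref{lem:spec}, such a bound cannot be uniform in $n$ here. We instead factor the variance out of the Laplace transform, and show that the remaining factor is equicontinuous on $L_0^2$. Theorem \ref{thm:Spohn} identifies its limit on a dense subspace. The same estimate bounds fourth moments, which gives the necessity in part (iii).

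Write $K=\Theta|K|$, where $|K|$ is the Fourier multiplier $|i\omega-E_m|^{-1}$ and $\Theta$ is a unitary Fourier multiplier. For bounded $f\in L^2_0$, set
\[
A_n(f)=\Theta|K|^{1/2}f|K|^{1/2}.
\]

\begin{lemma}\label{lem:Cwikel}
For each $p>2$ there is a constant $C_p$, independent of $n$, such that $\|A_n(f)\|_{\fS_p}\le C_p\|f\|_2$. In particular, $A_n$ extends to a linear map on $L^2_0$ with the same bound.
\end{lemma}

\begin{proof}
We follow Cwikel's decomposition \cite{Cwikel}. Let $\mathcal F$ be the unitary Fourier transform onto $L^2(\R\times\mathbb M)$, where the measure is $\dd\omega/2\pi$ times counting measure. Its kernel has modulus one. Let $v(\omega,m)=|i\omega-E_m|^{-1/2}$. By \eqref{eq:Em}, for every $x>0$ at most $16x$ indices $m$ satisfy $|E_m|\le x$. Hence the set $\{v>y\}$ has measure at most $Cy^{-4}$, for all $y>0$ and all $n$.

Assume $\|f\|_2=1$ and let $u=|f|^{1/2}$, so that $\|u\|_4=1$. For $i\in\mathbb Z$, let $u_i=u1_{\{2^{i-1}<u\le2^i\}}$, and define $v_i$ in the same way. Then $\|v_i\|_2^2\le C2^{-2i}$. Put
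\[
B_l=\sum_{i\in\mathbb Z}u_i\mathcal F^{-1}v_{l-i},\qquad l\in\mathbb Z .
\]
The summands act on mutually orthogonal subspaces and have mutually orthogonal ranges. Therefore
\[
\|B_l\|_{\rm op}\le2^l,\qquad
\|B_l\|^2_{\fS_2}=\sum_i\|u_i\|_2^2\|v_{l-i}\|_2^2\le C2^{-2l}\sum_i2^{2i}\|u_i\|_2^2\le C2^{-2l}.
\]
It follows that
\[
\|B_l\|_{\fS_{2p}}\le\min\big(\|B_l\|_{\rm op}^{1-1/p}\|B_l\|_{\fS_2}^{1/p},\,\|B_l\|_{\fS_2}\big)\le C\min\big(2^{l(1-2/p)},2^{-l}\big),
\]
which is summable over $l\in\mathbb Z$. Since $\sum_lB_l=u\mathcal F^{-1}v$, the operator $B=u|K|^{1/2}$ satisfies $\|B\|_{\fS_{2p}}\le C$. Finally $A_n(f)=\Theta B^*\sgn(f)B$, and H\"older's inequality for Schatten norms completes the proof.
\end{proof}

\begin{lemma}\label{lem:Laplace}
For $f\in L^2_0$ and $z\in\mathbb C$,
\begin{equation}\label{eq:Laplace}
\E\,e^{zS_n(f)}=e^{z^2\sigma_n^2(f)/2}D_n(z,f),\qquad D_n(z,f)={\det}_3(1+zA_n(f)).
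\end{equation}
The factor $D_n(z,f)$ is bounded uniformly in $n$ when $z$ and $\|f\|_2$ are bounded. If $f^{(n)}\to f$ in $L_0^2$, then $D_n(z,f^{(n)})\to1$ locally uniformly in $z$.
\end{lemma}

\begin{proof}
By \eqref{eq:Lip} and Lemma \ref{lem:Cwikel}, for bounded $z$ the maps $f\mapsto D_n(z,f)$ are bounded and Lipschitz on each ball of $L^2_0$, uniformly in $n$.

Let $f\in\cD$ and $r\ge3$. The operator $(Kf)^{r-1}$ is trace class, and
\[
A_n(f)^r=\Theta|K|^{1/2}f\,(Kf)^{r-1}|K|^{1/2}.
\]
By cyclicity, $\Tr A_n(f)^r=\Tr(Kf)^r$. Lemma \ref{lem:cumulants} and \eqref{eq:series} now give \eqref{eq:Laplace} for small $z$. Both sides are entire, as $S_n(f)$ is bounded, so the identity holds for all $z$.

For general $f$, fix $n$ and take $g^j\in\cD$ converging to $f$ in $L^2$. Then $S_n(g^j)\to S_n(f)$ in $L^2(\Pp)$, and the right side of \eqref{eq:Laplace} converges. Using the identity at $2\Re z$, we see that $e^{zS_n(g^j)}$ is bounded in $L^2(\Pp)$. By uniform integrability, \eqref{eq:Laplace} holds for $f$.

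If $f\in\cD$, then $\sigma_n^2(f)\to\sigma^2(f)$, and $S_n(f)$ converges to $\mathcal N(0,\sigma^2(f))$ by Theorem \ref{thm:Spohn}. So $D_n(z,f)\to1$ for imaginary $z$, and then locally uniformly on $\mathbb C$ by Vitali's theorem. The last assertion follows from the density of $\cD$ in $L_0^2$ and the uniform Lipschitz bound.
\end{proof}

\begin{proof}[Proof of parts (i) and (ii)]
Part (ii) follows from Lemma \ref{lem:Laplace} and \eqref{eq:variance}.

Let $f\in\cE$ be nonzero. By \eqref{eq:variance}, $\liminf\sigma_n(f)>0$, and it suffices to show that $S_n(f)/\sigma_n(f)$ converges to $\mathcal N(0,1)$. For $L\ge1$, define $g$ by $\hat g_k(\omega)=\hat f_k(\omega)1_{|\omega|\le L|k|}$. Since $\rho\ge2/(1+L^2)$ on this cone, $g\in L_0^2$. By \eqref{eq:support}, $R_n(f-g)=0$ for all $n$. Given $\eta>0$, we can therefore choose $L$ such that
\[
\sup_n\sigma_n(f-g)\le C\sigma(f-g)\le\eta .
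\]
For real $x$, Lemma \ref{lem:Laplace} gives
\[
\E\,e^{ixS_n(g)/\sigma_n(f)}=\exp\Big(-\frac{x^2\sigma_n^2(g)}{2\sigma_n^2(f)}\Big)+o(1).
\]
Replacing $S_n(g)$ by $S_n(f)$ changes the left side by at most $|x|\eta/\sigma_n(f)$. Also, $|\sigma_n(g)/\sigma_n(f)-1|\le\eta/\sigma_n(f)$. We let $n\to\infty$ and then $\eta\to0$ to obtain the limit.

By \eqref{eq:support}, for $k\ge1$,
\[
\sum_n\frac{\ell_n(\omega,k)}n\le1_{|\omega|\le k}\,\frac3{2k}\sum_n\log_+\frac k{1+|n-k|}\le C\rho(\omega,k).
\]
Thus $\sum_nR_n(f)/n\le C\sigma^2(f)$, and in particular $\liminf R_n(f)=0$. By the limit just proved, $S_n(f)$ converges in distribution if and only if $R_n(f)$ has a finite limit, and this limit can only be $0$.
\end{proof}

For part (iii), we need to know that a large variance is not caused by a rare event.

\begin{lemma}\label{lem:PZ}
There is an absolute constant $c_0>0$ with the following property. Let $f^i\in\cE$ and $n\geq1$, and put $\tau=\sum_i\sigma^2(f^i)$ and $R=\sum_iR_n(f^i)$. If $\tau<\infty$ and $\tau\le c_0R$, then
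\[
\Pp\Big(\sum_iS_n(f^i)^2\ge\frac R{16}\Big)\ge c_0 .
\]
\end{lemma}

\begin{proof}
We may assume $R>0$. Let $g^i$ be the truncation of $f^i$ to the cone $|\omega|\le|k|$. Then $\|g^i\|_2\le\sigma(f^i)$, $R_n(g^i)=R_n(f^i)$ and $R_n(f^i-g^i)=0$. Set
\[
Q=\sum_iS_n(g^i)^2,\qquad Q'=\sum_iS_n(f^i-g^i)^2 .
\]
By \eqref{eq:variance}, $|\E Q-R|\le C\tau$ and $\E Q'\le C\tau$. By Lemmas \ref{lem:Cwikel} and \ref{lem:Laplace},
\[
\E S_n(g^i)^4=3\sigma_n^4(g^i)-6\Tr A_n(g^i)^4\le3\sigma_n^4(g^i)+C\sigma^4(f^i).
\]
Minkowski's inequality then gives $(\E Q^2)^{1/2}\le C(R+\tau)$.

If $\tau/R$ is small enough, then $\E Q\ge R/2$, and the Paley--Zygmund inequality gives $\Pp(Q\ge R/4)\ge c_1$ for an absolute constant $c_1>0$. If $\tau/R$ is smaller still, Markov's inequality gives $\Pp(Q'>R/16)\le c_1/2$. So with probability at least $c_1/2$, the $\ell^2$ norm of $(S_n(f^i))_i$ is at least $\sqrt Q-\sqrt{Q'}\ge\sqrt R/4$.
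\end{proof}

\begin{proof}[Proof of part (iii)]
Take the coordinates of Lemma \ref{lem:coordinates}, and write $\tau_N=\sum_{i>N}\sigma^2(f^i)$. By Theorem \ref{thm:Spohn}, any finitely many coordinates of $\log p_n$ converge jointly to those of $X$. If $\E\|Y_n\|_\cH^2\to0$, then \eqref{eq:variance} gives
\[
\limsup_{n\to\infty}\sum_{i>N}\E S_n(f^i)^2\le C\tau_N .
\]
The right side tends to $0$ as $N\to\infty$, which proves convergence in $\cH$.

Conversely, suppose that $\log p_n$ converges to $X$, but that $\E\|Y_n\|_\cH^2\ge\delta>0$ along a subsequence. Take any $N$ with $\tau_N\le c_0\delta$. Since $f^i\in\cD$, we have $R_n(f^i)=0$ for $i\le N$ once $n$ is large. Lemma \ref{lem:PZ}, applied to $(f^i)_{i>N}$, gives
\[
\Pp\Big(\sum_{i>N}S_n(f^i)^2\ge\frac\delta{16}\Big)\ge c_0
\]
for large $n$ in the subsequence. The event is given by a closed subset of $\cH$, so the same bound holds for $X$. Markov's inequality yields $c_0\le16\tau_N/\delta$, which is false for large $N$.

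Finally, $\E\|\log p_n\|^2_\cH\le\E\|Y_n\|^2_\cH+C\tau_0$, so the norms are bounded in probability if $\E\|Y_n\|_\cH^2$ is bounded. If it is unbounded, Lemma \ref{lem:PZ} applied to the whole family shows that they are not.
\end{proof}

\section{The counterexamples}

Let $\chi=1_{[0,T]}$. We have $0\le\ell_n(0,k)-\ell_n(\omega,k)\le\log(1+|\omega|)$ and $|\hat\chi(\omega)|\le\min(T,2/|\omega|)$. Hence, uniformly in $n$ and $k$,
\begin{equation}\label{eq:chi}
\int|\hat\chi(\omega)|^2\ell_n(\omega,k)\frac{\dd\omega}{2\pi}=T\ell_n(0,k)+O(1).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
We apply Theorem \ref{thm:main}(i) to $J_n(g)=S_n(\chi\otimes g)$. By \eqref{eq:support} and \eqref{eq:chi},
\begin{equation}\label{eq:Rg}
R_n(\chi\otimes g)=\sum_{n/2<|k|<3n/2}|g_k|^2\big(T\ell_n(0,k)+O(1)\big).
\end{equation}

(a) In this range $|e^{ik/n}-1|\ge2\sin\frac14$. By Parseval's identity, \eqref{eq:Rg} is at most $C\log n\,\|g(\cdot+1/n)-g\|_2^2$, which tends to $0$.

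(b) For $1/n_{j+1}<\delta\le1/n_j$,
\[
|g(\theta+\delta)-g(\theta)|\le\delta\sum_{i\le j}2^{-i}n_i+2\sum_{i>j}2^{-i}\le4\cdot2^{-j}\le8\Big(\log\frac1\delta\Big)^{-1/2}.
\]
For $n=2n_j$, every term of \eqref{eq:Rg} vanishes. For $n=n_j$, only $k=\pm n_j$ contribute, and they give $2\cdot4^{-j-1}(T\log n_j+O(1))\to\frac T2\log2$.

(c) Let $G=\bigcup_{j\ge1}G_j$, where $G_j=\{\theta\in(10^{-j},2\cdot10^{-j}):\cos N_j\theta>0\}$ and the increasing integers $N_j$ are chosen inductively. With $N_1,\dots,N_{j-1}$ fixed and $N_j\to\infty$, the integral of $\cos N_j\theta$ over $G_1\cup\dots\cup G_j$ tends to $10^{-j}/\pi$. The later sets have total length at most $10^{-j}/9$, and $\frac1\pi-\frac19>\frac1{10}$. We can therefore choose $N_j\ge\exp(1000^j)$ so that $\int_G\cos N_j\theta\dd\theta\ge10^{-j-1}$ for all $j$. For large $j$, the quantity \eqref{eq:Rg} at $n=N_j$ is then at least $c\,100^{-j}\log N_j-o(1)$, which tends to infinity.
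\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tensor}]
The space $\cH=H^s([0,T])\otimes H_w$ is admissible. If $X\in\cH$ almost surely, then $\sum_kb_k\asymp\E\|X\|_\cH^2<\infty$, by \eqref{eq:q} and Lemma \ref{lem:coordinates}. Conversely, $\sum_kb_k<\infty$ forces $s<\frac12$. Each $\xi_k$ then has paths in $H^s([0,T])$, and \eqref{eq:q} shows that $X\in\cH$ almost surely.

Let $\nu_k$ be the probability measure proportional to $(1+|\omega|)^{2s}(k^2+\omega^2)^{-1}\dd\omega$. By \eqref{eq:support} and \eqref{eq:q},
\begin{equation}\label{eq:Ytensor}
\E\|Y_n\|_\cH^2\asymp\sum_{n/2<k<3n/2}b_k\int\ell_n(\omega,k)\,\nu_k(\mathrm d\omega).
\end{equation}
Since $\sum_{k>n/2}b_k\to0$, a bounded change of the integrals changes this sum by $o(1)$. We take $n/2<k<3n/2$ below.

If $s>-\frac12$, then
\[
\int\ell_n(\omega,k)\,\nu_k(\mathrm d\omega)\le Cn^{-1-2s}\int_0^n(1+\omega)^{2s}\log_+\frac n{1+\omega}\dd\omega\le C .
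\]
So \eqref{eq:Ytensor} tends to $0$, and (a) follows from Theorem \ref{thm:main}(iii).

If $s\le-\frac12$, then $\nu_k([-\sqrt n,\sqrt n])\ge c$. Indeed, before normalisation, the mass of this interval and the total mass are both of order $n^{-2}$ when $s<-\frac12$, and both of order $n^{-2}\log n$ when $s=-\frac12$. On this interval,
\[
\ell_n(\omega,k)\ge\min\big(\ell_n(0,k),\tfrac12\log n\big)-C\ge\tfrac12\ell_n(0,k)-C .
\]
The integral in \eqref{eq:Ytensor} thus lies between $c\ell_n(0,k)-C$ and $\ell_n(0,k)$, which proves the criterion in (b). For the example, choose the weights so that $b_k=k^{-2}$, except that $b_{n_j}=2^{-j}$ for $n_j=2^{4^j}$. Then $b_{n_j}\ell_{n_j}(0,n_j)\to\infty$, so \eqref{eq:Ytensor} is unbounded.

Finally, let $w_k=k^{2a}$. Then $b_k$ is of order $k^{2a+2s-1}$ if $|s|<\frac12$, of order $k^{2a-2}\log(k+1)$ if $s=-\frac12$, and of order $k^{2a-2}$ if $s<-\frac12$. It is summable exactly in the stated range. In that range, $\sum_k\ell_n(0,k)\le Cn$ gives $\sum_kb_k\ell_n(0,k)\le Cnb_n\to0$.
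\end{proof}

\section{The traces near the resonance}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Let $f\in\cD$, and let $\psi=\sum_{|j|\le L}\psi^{(j)}(t)e^{ij\theta}$ with complex $\psi^{(j)}\in C_c^\infty(\R)$. For $n>L$,
\[
\Re\iint W_n\psi\,\frac{\dd t\dd\theta}{2\pi}=S_n(g^{(n)}),\qquad
g^{(n)}=-\frac1{\sqrt{\log n}}\,\Re\sum_{|j|\le L}\frac n{n+j}\psi^{(j)}(t)e^{i(n+j)\theta}.
\]
By Lemma \ref{lem:spec}, $\rho_n(\omega,n+j)/\log n$ is bounded and tends to $1$ for fixed $\omega$ and $j$. Hence $\sigma_n^2(g^{(n)})\to\frac12\|\psi\|_2^2$. For large $n$, the functions $f$ and $g^{(n)}$ have no spatial frequency in common, so their variances add. On the other hand, $f+g^{(n)}\to f$ in $L_0^2$. Lemma \ref{lem:Laplace} therefore gives
\[
S_n(f)+S_n(g^{(n)})\overset{(d)}{\longrightarrow}\mathcal N\big(0,\sigma^2(f)+\tfrac12\|\psi\|_2^2\big).
\]
This proves the joint convergence of the finite-dimensional distributions, including the independence.

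The first component is tight by Theorem \ref{thm:FS}. For the second, take the functions $\psi_i$ of \eqref{eq:q} with $s=-1$, for which $\sum_i\|\psi_i\|_2^2=\int q_{-1}\frac{\dd\omega}{2\pi}<\infty$. The coordinate of $W_n$ given by $\psi_i$ and by the power $k=n+j\ge1$ has second moment at most
\[
\frac{n^2}{k^2\log n}\,\frac{\|\psi_i\|_2^2}{1+j^2}\,\sup_\omega\rho_n(\omega,k).
\]
For $k\ge n/2$ this is at most $C\|\psi_i\|_2^2/(1+j^2)$, which is summable in $(i,j)$ and independent of $n$. For $k<n/2$ we have $\rho_n\le C$ and $|j|>n/2$, so these coordinates contribute $O(1/\log n)$ in total. Tightness follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Let $Z_k=\int_0^T\Tr U_n^k(t)\dd t$. For a fixed angle $\alpha$, let
\[
V_k=\Re(e^{i\alpha}Z_k)=S_n\big(\chi\otimes\cos(k\theta+\alpha)\big).
\]
By Lemma \ref{lem:spec} and \eqref{eq:chi}, these variables are uncorrelated, with variances $\tau_k=\frac T2\ell_n(0,k)+O(1)$.

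\emph{Upper bound.} By Lemma \ref{lem:Laplace}, for each fixed real $z$,
\[
\E\,e^{zV_k}\le C_z\exp\big(z^2T\ell_n(0,k)/4\big).
\]
Take $z=2/\sqrt T$. Since $\sum_{k\le2n}e^{\ell_n(0,k)}\le Cn\log n$, for every $\delta>0$ we get
\[
\Pp\Big(\max_{k\le2n}V_k>(1+\delta)\tfrac{\sqrt T}2\log n\Big)\le Cn^{-\delta}\log n .
\]
For $2n<k\le n^3$ we have $\ell_n(0,k)=0$. Taking $z=8/\sqrt T$ gives $\Pp(V_k>\frac{\sqrt T}2\log n)\le Cn^{-4}$, and these probabilities sum to $O(1/n)$. For the remaining powers, Lemma \ref{lem:spec} gives $\sum_{k>n^3}\E|Z_k|^2\le8T/n$. To pass from $V_k$ to $|Z_k|$, we use $N$ equally spaced angles, for which $|Z_k|\cos(\pi/N)\le\max_\alpha\Re(e^{i\alpha}Z_k)$. As $N$ and $\delta$ are arbitrary, the upper bound follows.

\emph{Lower bound.} Take $\alpha=0$, and let $\Lambda$ be the set of integers in $[n+\sqrt n,n+2\sqrt n]$. For $k\in\Lambda$ we have $\tau_k=\frac T4\log n+O(1)$.

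The operator $|K|^{1/2}\chi e^{\pm ik\theta}|K|^{1/2}$ sends the component $m$ to the component $m\pm k$, with norm at most $|E_mE_{m\pm k}|^{-1/2}$. One of $|m|$ and $|m\pm k|$ is at least $(n+\sqrt n)/2$. By \eqref{eq:Em}, the operator norm is thus at most $4n^{-1/4}$. Fix real $z,z'$, and let $A=A_n(\chi\otimes(z\cos k\theta+z'\cos l\theta))$ with $k,l\in\Lambda$. By Lemma \ref{lem:Cwikel},
\[
\|A\|_{\fS_3}^3\le\|A\|_{\rm op}^{1/2}\|A\|_{\fS_{5/2}}^{5/2}\le Cn^{-1/8}.
\]
Then \eqref{eq:Lip} and \eqref{eq:Laplace} give, uniformly over distinct $k,l\in\Lambda$,
\begin{equation}\label{eq:two}
\E\,e^{zV_k+z'V_l}=(1+o(1))\,e^{(z^2\tau_k+z'^2\tau_l)/2}.
\end{equation}

Fix $0<z<2/\sqrt T$, and $\delta\in(0,z)$ so small that $(z^2/2+z\delta)T/4<1/2$. Define
\[
H_k=e^{zV_k-z^2\tau_k/2}\,1_{\{|V_k-z\tau_k|\le\delta\tau_k\}},\qquad H=\sum_{k\in\Lambda}H_k .
\]
By \eqref{eq:two} with parameters $(z\pm\delta,0)$, the indicator changes the expectation of $H_k$ by at most
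\[
\sum_\pm\E\,e^{zV_k-z^2\tau_k/2}\,e^{\pm\delta(V_k-z\tau_k)-\delta^2\tau_k}=(2+o(1))\,e^{-\delta^2\tau_k/2}=o(1).
\]
Hence $\E H_k=1+o(1)$. For $k\ne l$, dropping the indicators and using \eqref{eq:two} gives $\E H_kH_l\le1+o(1)$. By the choice of $\delta$,
\[
\E H_k^2\le e^{(z^2/2+z\delta)\tau_k}\,\E H_k=o(\sqrt n).
\]
Since $|\Lambda|\sim\sqrt n$, we obtain $\Pp(H>0)\ge(\E H)^2/\E H^2\to1$. When $H>0$, some $k\in\Lambda$ satisfies
\[
|Z_k|\ge(z-\delta)\tau_k=(z-\delta)\tfrac T4\log n+O(1).
\]
We let $\delta\to0$ and then $z\to2/\sqrt T$. As $\Lambda\subset[1,2n]$ for $n\geq4$, both statements of the theorem follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DE} P.~Diaconis and S.~N. Evans, ``Linear functionals of eigenvalues of random matrices,'' \emph{Transactions of the American Mathematical Society}, vol.~353, 2001.

\bibitem{Johansson} K.~Johansson, ``On Szeg\H{o}'s asymptotic formula for Toeplitz determinants and generalizations,'' \emph{Bulletin des Sciences Math\'ematiques}, vol.~112, 1988.

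\bibitem{HKO} C.~P. Hughes, J.~P. Keating, and N.~O'Connell, ``On the characteristic polynomial of a random unitary matrix,'' \emph{Communications in Mathematical Physics}, vol.~220, 2001.

\bibitem{Spohn} H.~Spohn, ``Dyson's model of interacting Brownian motions at arbitrary coupling strength,'' \emph{Markov Processes and Related Fields}, vol.~4, 1998.

\bibitem{BF} P.~Bourgade and H.~Falconet, ``Liouville quantum gravity from random matrix dynamics,'' 2022, arXiv:2206.03029.

\bibitem{Duits} M.~Duits, ``On global fluctuations for non-colliding processes,'' \emph{The Annals of Probability}, vol.~46, 2018.

\bibitem{Keles} A.~Keles, ``Non-intersecting Brownian motions and Gaussian multiplicative chaos,'' 2025, arXiv:2508.11505.

\bibitem{FS} J.~Forkel and I.~Sauzedde, ``Convergence of the logarithm of the characteristic polynomial of unitary Brownian motion in Sobolev space,'' 2022, arXiv:2211.02034.

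\bibitem{Forkel} J.~Forkel, ``Fisher-Hartwig asymptotics and log-correlated fields in random matrix theory,'' doctoral thesis, 2023, arXiv:2311.06616.

\bibitem{Peierls} R.~E. Peierls, \emph{Quantum Theory of Solids}. Clarendon Press, 1955.

\bibitem{FLLS} R.~L. Frank, M.~Lewin, E.~H. Lieb, and R.~Seiringer, ``A positive density analogue of the Lieb--Thirring inequality,'' \emph{Duke Mathematical Journal}, vol.~162, 2013.

\bibitem{Cwikel} M.~Cwikel, ``Weak type estimates for singular values and the number of bound states of Schr\"odinger operators,'' \emph{Annals of Mathematics}, vol.~106, 1977.

\bibitem{BW} R.~Bauerschmidt and C.~Webb, ``The Coleman correspondence at the free fermion point,'' \emph{Journal of the European Mathematical Society}, vol.~26, 2024.

\bibitem{BD} N.~Bradinoff and M.~Duits, ``On Toeplitz determinants and CUE linear statistics with slow Fourier decay,'' 2026, arXiv:2608.13182.

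\bibitem{JSW} J.~Junnila, E.~Saksman, and C.~Webb, ``Imaginary multiplicative chaos: moments, regularity and connections to the Ising model,'' \emph{The Annals of Applied Probability}, vol.~30, 2020.

\bibitem{Simon} B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society, 2005.

\end{thebibliography}
\end{document}
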